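\documentclass[12pt]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Efficient Inference for Logistic Regression with\\ More Covariates than Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
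A genetic case-control study may have fewer cases than variants even when it has more subjects than variants. We consider logistic regression with $m$ cases, $n$ controls and $p$ covariates. The coefficient vector has bounded Euclidean norm and need not be sparse. The control distribution is unknown, and its exponential tilts are assumed to have well-conditioned covariance matrices and dimension-free cumulant bounds. Given the former condition, the latter holds for centered log-concave covariates and for uniformly mixing hidden Markov genotypes. We construct a de-biased ridge estimator whose error for any unit linear combination of the coefficients is of order $m^{-1/2}+(p/n)^{1/2}$, with no restriction on $p/m$. If $m\to\infty$ and $mp/n\to0$, it is asymptotically normal and efficient, and yields honest confidence intervals. When $p$ exceeds $m$ by a polynomial factor, the rate, capped at one, is minimax over this class, and $mp/n\to0$ is also necessary for uniform root-$m$ asymptotic normality. The estimator is not computationally efficient. In the same regime, no algorithm that accesses the controls through polynomially many statistical queries of inverse polynomial tolerance is even uniformly consistent. An example shows that the cumulant bounds cannot be replaced by sub-Gaussianity.\\[0.1cm]

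\noindent\textbf{Keywords:} bias correction, case-control study, events per variable, minimax rate, statistical query
\end{abstract}

\section{Introduction}\label{sec:intro}

When the joint effects of many genetic variants on a disease are studied, the scarce resource is usually the cases. The lung cancer analysis of Xia, Nan and Li (2021) is an example. Their model for non-smokers has 107 covariates and 297 subjects, so it is treated as a ``large $n$, diverging $p$'' problem, but only 56 of these subjects are cases. That is about half an event per variable, against the customary recommendation of ten (Peduzzi et al., 1996). Biobanks can add controls to such a study far more easily than cases. This raises the question of whether controls can make up for the shortage, and how many are needed.

With $m$ cases, $n$ controls and a fixed number $p$ of covariates, the answer is known. As $n$ grows, the maximum likelihood estimator depends on the cases only through their mean (Owen, 2007). It converges at the rate $m^{-1/2}$, and any diverging ratio $n/m$ gives the same limiting variance (Wang, 2020). Thus $m$ acts as the effective sample size.

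One line of work lets $p$ grow without assuming sparsity. Maximum likelihood inference generally needs $p^2$ to be small relative to the sample size (Portnoy, 1988). The jackknife lowers this to $p^{3/2}$, up to logarithms (Lin et al., 2024). For log-concave exponential families with a known base measure, Koltchinskii (2022) allows $p$ to be any power below one of the sample size. Dimensions proportional to the sample size have been treated for Gaussian and closely related designs (Sur and Cand\`es, 2019; Chen, Liu and Mukherjee, 2024).

A second line of work de-biases the lasso (van de Geer et al., 2014; Cai, Guo and Ma, 2023). Xia et al.\ (2021) argued that a sparse inverse information matrix is implausible in generalized linear models. By inverting the Hessian directly, they obtained intervals for arbitrary linear combinations, provided that the coefficients are sparse and $p^2$ is small relative to the sample size. All these corrections start from a consistent initial estimator. If $p/m\to\infty$ and the coefficients are dense, there is none.

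We show that efficient inference is nevertheless possible. Suppose that the coefficient vector has bounded norm and that the unknown control distribution satisfies the covariance and cumulant conditions of Section~\ref{sec:theory}. Then every unit linear combination can be estimated with error of order
\[
m^{-1/2}+(p/n)^{1/2},
\]
and efficient confidence intervals exist when $m\to\infty$ and $mp/n\to0$. No condition relates $p$ to $m$. If $m\le p^{1-\gamma}$ for a fixed $\gamma>0$, neither the rate, capped at one, nor the condition $mp/n\to0$ can be improved. In that regime, the requirement is exactly that \emph{the number of controls per case be of larger order than the number of covariates}.

A shortage of cases remains an obstacle in two senses. First, when $m\le p^{1-\gamma}$, polynomial statistical query algorithms cannot be uniformly consistent. Second, for covariates that are only bounded, sub-Gaussian and well conditioned, an error of order $\min(1,p^{1/2}/m)$ can be unavoidable even if the control distribution is known.

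Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} states the results. Section~\ref{sec:discuss} discusses related techniques and limitations. The proofs are in Web Appendices A and B.

\section{Method}\label{sec:method}

\subsection{Background and set-up in case-control studies}

Vectors and tensors carry the Euclidean norm $\|\cdot\|_2$, the square root of the sum of squared entries. For a linear map between such spaces, $\|\cdot\|$ is the operator norm, so that $\|S\otimes T\|=\|S\|\,\|T\|$. A linear map on $(\mR^p)^{\otimes k}$ is called symmetric if it is unchanged by permuting the $k$ factors. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

For a distribution $P$ on $\mR^p$, define
\[
A(\theta)=\log E_P\,e^{\theta^Tx},\qquad dP_\theta(x)=e^{\theta^Tx-A(\theta)}\,dP(x).
\]
The tilt $P_\theta$ has mean $G(\theta)=\nabla A(\theta)$ and covariance matrix $\Sigma_\theta=\nabla^2A(\theta)$. Let $\Theta_\theta=\Sigma_\theta^{-1}$. A superscript $Q$ marks the same quantities for another distribution $Q$. Write
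\[
G(\theta+h)=\sum_{k\ge0}G_k(\theta)h^{\otimes k}
\]
for small $h$, where $G_k(\theta):(\mR^p)^{\otimes k}\to\mR^p$ is symmetric. Thus $k!\,G_k(\theta)$ is the cumulant tensor of order $k+1$ of $P_\theta$, viewed as a linear map.

Suppose that $\mathrm{logit}\,\pr(y=1\mid x)=\beta_0+\beta^Tx$, and let $P$ be the distribution of $x$ given $y=0$. By Bayes' rule, the distribution of $x$ given $y=1$ is $P_\beta$ (Prentice and Pyke, 1979). We therefore observe two independent samples,
\[
\text{cases } x_1,\ldots,x_m\overset{iid}{\sim}P_\beta,\qquad
\text{controls } z_1,\ldots,z_n\overset{iid}{\sim}P .
\]
A cohort study has the same form after conditioning on the outcomes, whatever the intercept. The target is $\alpha^T\beta$ for a given unit vector $\alpha$. Let $\bar x$ be the average of the cases.

\subsection{De-biased ridge}

Let $Q$ be an approximation to $P$. The mean of the cases is $\mu=G(\beta)$, so it is natural to solve $G^Q(\theta)=\bar x$. However, $\|\bar x-\mu\|_2$ is of order $(p/m)^{1/2}$, and a solution need not exist. We instead approximate the inverse of $G^Q$ by a polynomial and estimate the polynomial without bias.

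For a generic vector $\mu$, let $\theta(t,\mu)$ be the ridge path defined by
\begin{equation}\label{eq:ridge}
t\{G^Q(\theta)-\mu\}+(1-t)\theta=0,\qquad 0\le t\le1 .
\end{equation}
The penalty is infinite at $t=0$ and vanishes at $t=1$. Near $t=0$ we have $\theta(t,\mu)=\sum_{k\ge1}t^k\theta_k(\mu)$, where
\[
\theta_1=\mu-G^Q(0),\qquad
\theta_{k+1}=\theta_k-\sum_{l=1}^k\ \sum_{k_1+\cdots+k_l=k}G_l^Q(0)(\theta_{k_1}\otimes\cdots\otimes\theta_{k_l}),
\]
and the $k_i$ are positive integers. Hence $\theta_k$ is a polynomial in $\mu$ of degree at most $k$.

The series may diverge at $t=1$, so we reweight its terms. For $m\ge3$, put
\[
K=\lceil(\log m)^2\rceil,\qquad \omega=1-K^{-1/4},\qquad
\phi(\zeta)=\frac{\log(1-\omega\zeta)}{\log(1-\omega)} .
\]
Let $w_k$ be the sum of the coefficients of $\zeta^0,\ldots,\zeta^K$ in the power series of $\phi(\zeta)^k$, and define
\[
\Psi(\mu)=\sum_{k=1}^Kw_k\theta_k(\mu).
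\]
For a polynomial $F$ of degree at most $m$, let $\cU F$ be obtained by replacing each $\mu^{\otimes j}$ with the average of $x_{i_1}\otimes\cdots\otimes x_{i_j}$ over distinct indices. With $D$ denoting differentiation in $\mu$, the proposed estimators of $\beta$ and $\Theta_\beta$ are
\begin{equation}\label{eq:est}
\hb=\cU\Psi,\qquad \hTheta=\cU(D\Psi).
\end{equation}
Neither depends on $\alpha$.

\subsection{Estimating the control distribution}\label{sec:fit}

The empirical distribution of the controls is a poor choice of $Q$, because its cumulant tensors can be much larger than those of $P$. We choose $Q$ within the class $\cP$ of distributions satisfying Assumptions 2 and 3 below. Let $R$ be the bound on $\|\beta\|_2$, and put
\[
f_\tau(z)=\{u^T(1,z^T)^T\}\{v^T(1,z^T)^T\}e^{\theta^Tz},\qquad \tau=(\theta,u,v)\in\mathcal T,
\]
where $\mathcal T=\{\|\theta\|_2\le R,\ \|u\|_2\le1,\ \|v\|_2\le1\}\subset\mR^{3p+2}$.

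Let $\mathcal N_0=\{0\}$. For $k\ge1$, the usual volume bound gives a $2^{-k}$-net $\mathcal N_k\subset\mathcal T$ with
\[
\log|\mathcal N_k|\le B_k=\lceil(3p+2)\log\{1+2^{k+1}(R+2)\}\rceil .
\]
Link each $\tau\in\mathcal N_k$ to one nearest point $\tau'\in\mathcal N_{k-1}$, and let $\mathcal F_k$ be the set of differences $f_\tau-f_{\tau'}$. If $B_k\le n$, let $M_k(f)$ be a median of the averages of $f$ over $B_k$ disjoint blocks of $\lfloor n/B_k\rfloor$ controls. Otherwise let $M_k(f)=0$. We take $Q\in\cP$ to minimize, to within $n^{-1/2}$,
\begin{equation}\label{eq:fit}
\mathcal D(Q)=\sum_{k\ge1}\max_{f\in\mathcal F_k}|E_Qf-M_k(f)| .
\end{equation}

\section{Theoretical results}\label{sec:theory}

Fix known constants $R>0$, $0<\lambda\le1$ and $L\ge1$, and let $\mB=\{\theta:\|\theta\|_2\le2R+1\}$.

\begin{assumption}
$\|\beta\|_2\le R$.
\end{assumption}

\begin{assumption}
$A$ is finite on a neighborhood of $\mB$, and $\lambda_{\min}(\Sigma_\theta)\ge\lambda$ for all $\theta\in\mB$.
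\end{assumption}

\begin{assumption}
$\|G_k(\theta)\|\le L^{k+1}$ for all $k\ge0$ and $\theta\in\mB$.
\end{assumption}

Let $\cM$ be the set of pairs $(P,\beta)$ satisfying Assumptions 1--3. Neither $\beta$ nor $\Theta_\beta$ is required to be sparse, and the linear predictor may be unbounded. The case $k=1$ of Assumption 3 bounds the largest eigenvalue of $\Sigma_\theta$. The case $k=0$ is a centering convention: subtracting the average of a held-out half of the controls enforces it, for a larger $L$, with probability $1-O(p/n)$. The cases $k\ge2$ limit higher-order dependence among the covariates. They hold in two broad settings.

\begin{proposition}\label{prop:examples}
Let $\|E_Pz\|_2\le1$, and let $A$ be finite on a neighborhood of $\mB$. Each of the following implies Assumption 3, with $L$ depending only on $R$ and the constants named in the condition.
\begin{itemize}
\item[(a)] For every $\theta\in\mB$, the Poincar\'e inequality $\var(f)\le c_P^2E\|\nabla f\|_2^2$ holds under $P_\theta$ for all polynomials $f$.
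\item[(b)] The $j$th covariate is $g_j(s_j)$, where $|g_j|\le M$ and $s_1,\ldots,s_p$ is a finite-state Markov chain whose transition probabilities satisfy $\pi_j(a,b)\ge\delta\pi_j(a',b)$ for some $\delta>0$ and all $j,a,a',b$.
\end{itemize}
\end{proposition}

Condition (a) holds for strongly log-concave distributions: a density $e^{-V}$ on a convex set with $\nabla^2V\succeq c_P^{-2}I$ satisfies the inequality (Brascamp and Lieb, 1976), and tilting does not change $\nabla^2V$. The recent proofs of the Kannan--Lov\'asz--Simonovits conjecture give the inequality for every log-concave distribution, with $c_P^2$ a universal multiple of the largest covariance eigenvalue (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026). For centered log-concave covariates, Assumptions 2 and 3 therefore amount to two-sided eigenvalue bounds on $\Sigma_\theta$ over $\mB$. Nothing else in this article depends on those preprints. Condition (b) covers hidden Markov models of linkage disequilibrium, on taking $s_j$ to be the pair of hidden state and genotype.

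\begin{theorem}\label{thm:main}
Let $(P,\beta)\in\cM$ and $\|\alpha\|_2=1$, and let $\hb$ and $\hTheta$ be given by \eqref{eq:est} and \eqref{eq:fit}.
\begin{itemize}
\item[(i)] Let $T_\alpha$ be $\alpha^T\hb$ truncated to $[-R,R]$. There is $C=C(R,\lambda,L)$ such that, for all $m\ge3$ and $n,p\ge1$,
\[
E(T_\alpha-\alpha^T\beta)^2\le C\left(\frac1m+\frac pn\right).
\]
\item[(ii)] If $m\to\infty$ and $mp/n\to0$, then, along any sequence of such $(P,\beta,\alpha)$,
\[
\alpha^T(\hb-\beta)=\alpha^T\Theta_\beta\{\bar x-G(\beta)\}+o_P(m^{-1/2}),\qquad
\alpha^T\hTheta\alpha=\alpha^T\Theta_\beta\alpha+o_P(1),
\]
and
\[
\frac{m^{1/2}\alpha^T(\hb-\beta)}{(\alpha^T\hTheta\alpha)^{1/2}}\overset{\mathcal D}{\to}N(0,1).
\]
\item[(iii)] If $P$ is known and we take $Q=P$, then (i) and (ii) hold with $p/n$ replaced by zero, so that $p$ is unrestricted.
\end{itemize}
\end{theorem}

\begin{remark}
Let $z_{r/2}$ be the upper $r/2$ quantile of $N(0,1)$. Under the conditions of (ii), the interval $\alpha^T\hb\pm z_{r/2}(\alpha^T\hTheta\alpha/m)^{1/2}$ has coverage tending to $1-r$, uniformly over $\cM$ and $\alpha$. The linear expansion also gives joint normality for any fixed number of linear combinations. The variance $\alpha^T\Theta_\beta\alpha/m$ is the Cram\'er--Rao bound in the model with $P$ known, and this is the sense in which the estimator is efficient.
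\end{remark}

\begin{remark}
If $P=N(0,I_p)$, then $\bar x\sim N(\beta,I_p/m)$ is sufficient. When $p/m\to\infty$, no estimator of $\beta$ is therefore uniformly consistent in Euclidean norm. Theorem~\ref{thm:main} shows that the efficient variance, which in general depends on the whole of $\beta$, can still be both attained and estimated.
\end{remark}

The next two theorems are lower bounds for the first coefficient $\beta_1$. They require the class to be large enough, in that
\begin{equation}\label{eq:rich}
\lambda\le\lambda_0(R),\qquad L\ge L_0(R),
\end{equation}
for positive constants $\lambda_0(R)$ and $L_0(R)$ given by the construction in Web Appendix A.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:rich}. Fix $\gamma\in(0,1)$, and let $m\to\infty$ with $m\le p^{1-\gamma}$ and arbitrary $n\ge1$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators,
\[
\inf_T\sup_{(P,\beta)\in\cM}E(T-\beta_1)^2\asymp\frac1m+\min\left(1,\frac pn\right).
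\]
\item[(ii)] There exists an estimator $T$ such that $m^{1/2}(T-\beta_1)/\sigma\overset{\mathcal D}{\to}N(0,1)$ uniformly over $\cM$, for some positive and uniformly bounded $\sigma=\sigma(P,\beta)$, if and only if $mp/n\to0$.
\end{itemize}
Both statements remain true if $P$ is also required to be log-concave.
\end{theorem}

Minimizing \eqref{eq:fit} involves exponentially many functions. We use the statistical query model (Kearns, 1998) to study whether such a cost is avoidable. An \emph{$(N,\eta)$ query algorithm} sees all the cases and has unlimited computing power. In place of the controls, it adaptively chooses up to $N$ functions $f:\mR^p\to[-1,1]$. For each, an oracle returns a number within $\eta$ of $E_Pf$. Tolerance $\eta$ corresponds to averaging over about $\eta^{-2}$ controls.

\begin{theorem}\label{thm:sq}
Assume \eqref{eq:rich}, and fix $\gamma\in(0,1)$ and $a>0$. There is $c=c(R,\gamma,a)>0$ with the following property. Let $p\to\infty$ with $m\le p^{1-\gamma}$ and $N\le\exp(p^{1-\gamma})$. For every $(N,p^{-a})$ query algorithm, there are $(P,\beta)\in\cM$, with $P$ log-concave, and a valid oracle such that its output $T$ satisfies
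\[
\pr(|T-\beta_1|\ge c)\ge1/2-o(1).
\]
\end{theorem}

\begin{remark}
In this regime, with $m\to\infty$, $n=p^2$ controls suffice for efficient inference by Theorem~\ref{thm:main}. A query algorithm with the precision of any polynomial number of controls cannot even be uniformly consistent. This is an unconditional result about query algorithms. It is evidence, but not proof, that all polynomial-time algorithms fail.
\end{remark}

Finally, the familiar conditions of bounded, sub-Gaussian and well-conditioned covariates cannot take the place of Assumption 3.

\begin{theorem}\label{thm:need}
For each $p\ge2$ there is a centered distribution $P$ on $\{-1,0,1\}^p$ with $A(\theta)\le\|\theta\|_2^2/2$ for all $\theta$ and with the following properties, where $c,C>0$ depend only on $R$. The eigenvalues of $\Sigma_\theta$ lie in $[c,C]$ for all $\theta\in\mB$, and, even if $P$ is known,
\[
\inf_T\sup_{\|\beta\|_2\le R}\pr\left\{|T-\beta_1|\ge c\min(1,p^{1/2}/m)\right\}\ge1/3\qquad\text{for all } m\ge1.
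\]
\end{theorem}

\section{Concluding remarks}\label{sec:discuss}

Under Assumptions 1--3, the cases determine the limiting variance, while the dimension only has to be small relative to the number of controls per case. The lower bound explains why so many controls are needed. A coefficient can be confounded by a non-Gaussian feature of $P$ in the direction of the remaining coefficients. The cases are too few to locate that direction, so the controls must measure such features in all directions, to accuracy $m^{-1/2}$. The non-smokers of Xia et al.\ (2021) have about four controls per case and 107 covariates. Although our results are asymptotic, they suggest that inference in such a study must draw on further structure, such as the sparsity assumed by those authors.

Several ingredients come from earlier work. If $P$ has a known smooth density $f$, then $-\nabla\log f(x_i)$ is unbiased for $\beta$ under boundary conditions (Hudson, 1978). That estimator is generally inefficient, and it is unavailable for discrete or unknown $P$. Bias correction by $U$-statistics is central to Robins et al.\ (2008), and Kong and Valiant (2018) combine it with polynomial approximation to estimate signal strength from fewer observations than dimensions. The map $\phi$ is taken from the interpolation method of Barvinok (2016). Criterion \eqref{eq:fit} combines minimum distance estimation (Yatracos, 1985) with chaining of robust mean estimators (Bartl and Mendelson, 2025). Hiding a direction by matching Gaussian moments is due to Diakonikolas, Kane and Stewart (2017), and the query bound adapts the correlation argument of Feldman et al.\ (2017). Here moments must be matched under two tilts at once, and the cases carry information on the hidden direction. The rate $p^{1/2}/m$ in Theorem~\ref{thm:need} is familiar from signal strength estimation (Verzelen and Gassiat, 2018).

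The results describe what is attainable, and the estimator is not proposed for routine use. It needs the constants $R,\lambda,L$, the constants in its error bound are large, and we report no numerical study. The upper bound holds for all $p$, but we do not claim that it is sharp when $p\le m^{1+o(1)}$. The proof of Theorem~\ref{thm:main} applies to any $Q\in\cP$, independent of the cases, whose tilted means and covariances are accurate enough. Structured models for the controls, such as Markov models for genotypes, are therefore a natural route around Theorem~\ref{thm:sq}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\item Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.
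\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 1319--1332.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Chen, Z., Liu, K. and Vigoda, E. (2021). Spectral independence via stability with applications to Holant-type problems. \emph{Proc. FOCS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
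\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, article 8.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.
\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50; arXiv:2011.03789.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Proc. NeurIPS}.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
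\item Owen, A. B. (2007). Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.} 8, 761--773.
\item Peduzzi, P., Concato, J., Kemper, E., Holford, T. R. and Feinstein, A. R. (1996). A simulation study of the number of events per variable in logistic regression analysis. \emph{J. Clin. Epidemiol.} 49, 1373--1379.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.
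\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\item Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.
\item Xia, L., Nan, B. and Li, Y. (2021). De-biased lasso for generalized linear models with a diverging number of covariates. arXiv:2110.04433.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\end{list}}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\Large\bf Supporting Information
\end{center}

\section*{Web Appendix A\quad Technical proofs}

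\subsection*{A.1\quad Lemmas for the upper bound}

In Sections A.1 and A.2, all constants depend only on $(R,\lambda,L)$. Assumption 3 gives $|A(\theta)|\le L\|\theta\|_2$ on $\mB$. It also bounds each cumulant, and hence each moment, of $u^Tx$ under $P_\theta$, uniformly over unit vectors $u$ and $\theta\in\mB$.

Lemma~\ref{lem:fit} gives the accuracy of the fitted control distribution.

\begin{lemma}\label{lem:fit}
The distribution $Q$ of Section~\ref{sec:fit} can be chosen measurably, and $E\Delta^2\le Cp/n$, where
\[
\Delta=\sup_{\|\theta\|_2\le R}\left\{\|G^Q(\theta)-G(\theta)\|_2+\|\Sigma^Q_\theta-\Sigma_\theta\|\right\}.
\]
\end{lemma}

\begin{proof}
Differentiate $f_\tau$ along a segment in $\mathcal T$. The derivative is $e^{\theta^Tz}$ times a sum of three products, each of at most three affine forms in $z$. Under any member of $\cP$, its second moment is a bounded multiple of a moment of order at most six under the tilt by $2\theta\in\mB$. Therefore, under every member of $\cP$,
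\begin{equation}\label{eq:lip}
\{E(f_\tau-f_{\tau'})^2\}^{1/2}\le C\|\tau-\tau'\|_2 .
\end{equation}
In particular, $(Ef^2)^{1/2}\le\sigma_k=C2^{-k}$ for $f\in\mathcal F_k$.

It follows that $\cP$ is totally bounded in the pseudometric $\sum_k\max_{f\in\mathcal F_k}|E_Qf-E_{Q'}f|$, for which $\mathcal D$ is Lipschitz. Taking the first approximate minimizer in a fixed dense sequence makes $Q$ measurable.

Let $e_k=\max_{f\in\mathcal F_k}|E_Pf-M_k(f)|$, and suppose that $B_k\le n$. By Chebyshev's inequality, a block average differs from $E_Pf$ by more than $t\sigma_k(2B_k/n)^{1/2}$ with probability at most $t^{-2}$. If the median does so, then at least half of the block averages do. A union bound over subsets of blocks and over $\mathcal F_k$ gives, for $t\ge2e$,
\[
\pr\{e_k>t\sigma_k(2B_k/n)^{1/2}\}\le(2e/t)^{B_k}\le(2e/t)^3 .
\]
Thus $Ee_k^2\le C\sigma_k^2B_k/n$. This also holds if $B_k>n$, since then $e_k\le\sigma_k$. As $B_k\le Cpk$, Minkowski's inequality yields $E\{\mathcal D(P)^2\}\le Cp/n$.

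Each point of $\mathcal N_k$ is joined to $0$ by one link at each level, and $f_0=0$. Summing over the links, and using \eqref{eq:lip} to pass from the nets to $\mathcal T$, we obtain
\[
\sup_{\tau\in\mathcal T}|E_Qf_\tau-E_Pf_\tau|\le\mathcal D(Q)+\mathcal D(P)\le2\mathcal D(P)+n^{-1/2}.
\]
The left side bounds the errors in $e^{A(\theta)}$, in its gradient and in its Hessian, for $\|\theta\|_2\le R$. These three quantities are bounded, and $e^{A(\theta)}\ge e^{-LR}$. The identities $G=e^{-A}\nabla e^A$ and $\Sigma=e^{-A}\nabla^2e^A-GG^T$ complete the proof.
\end{proof}

Lemma~\ref{lem:path} is the main step. It shows that $\Psi$ nearly inverts $G^Q$ and that all its derivatives are bounded independently of $p$.

\begin{lemma}\label{lem:path}
There are $\rho\in(0,1]$, $m_0$ and $C$ with the following property. Let $Q\in\cP$, $\|b\|_2\le R+1$, $\mu=G^Q(b)$ and $\Psi_j=D^j\Psi(\mu)/j!$. For $m\ge m_0$,
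\[
\|\Psi_0-b\|_2\le C/m,\qquad \|\Psi_1-\Theta_b^Q\|\le C/m,\qquad \|\Psi_j\|\le C\rho^{-j}\quad(j\ge0).
\]
\end{lemma}

\begin{proof}
We drop the superscript $Q$.

\emph{The path.} For $t\in[0,1]$, the function $t\{A(\theta)-\theta^T\mu\}+(1-t)\|\theta\|_2^2/2$ has Hessian at least $\lambda I$ on $\mB$. Since $b$ minimizes the expression in braces, the unique minimizer over $\mB$ has norm at most $\|b\|_2$. It is thus interior, and it is the only solution of \eqref{eq:ridge} in $\mB$. By the analytic implicit function theorem, $\theta(\cdot,\cdot)$ is real analytic near $[0,1]\times\{\mu\}$. Put $H_j(t)=D^j\theta(t,\mu)/j!$. Then $H_0(1)=b$ and $H_1(1)=\Theta_b$.

\emph{Taylor coefficients.} Fix $t_0\in[0,1]$, let $\theta_*=\theta(t_0,\mu)$, and write
\[
\eta=\theta(t_0+s,\mu+h)-\theta_*=\sum_{i+j\ge1}s^i\eta_{ij}h^{\otimes j},
\]
with symmetric linear maps $\eta_{ij}$. Let $S=t_0\Sigma_{\theta_*}+(1-t_0)I$, so that $\|S^{-1}\|\le1/\lambda$. Expanding \eqref{eq:ridge} gives
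\begin{equation}\label{eq:expand}
S\eta=(t_0+s)h-s\{G(\theta_*)-\mu-\theta_*\}-s(\Sigma_{\theta_*}-I)\eta-(t_0+s)\sum_{l\ge2}G_l(\theta_*)\eta^{\otimes l}.
\end{equation}
For $\rho\le1$, let $N_d=\sum_{1\le i+j\le d}\rho^{i+j}\|\eta_{ij}\|$ and $N_0=0$. The terms of total degree at most $d+1$ on the right of \eqref{eq:expand} involve only those $\eta_{ij}$ with $i+j\le d$. Operator norms multiply under tensor products, and symmetrization does not increase them. Hence
\[
\lambda N_{d+1}\le\rho(2L+R+3+L^2N_d)+2\sum_{l\ge2}L^{l+1}N_d^l .
\]
Put $e_0=\lambda/(8L^3)$. If $N_d\le e_0$, the last term is at most $4L^3e_0^2=\lambda e_0/2$. Choose $\rho$ so that $\rho(2L+R+3+L^2)\le\lambda e_0/2$. By induction, $N_d\le e_0\le1$ for all $d$, and so $\|\eta_{ij}\|\le\rho^{-i-j}$.

For a real unit vector $u$ and a real unit tensor $B$ of order $j$, let $g(t)=u^TH_j(t)B$. The bound just proved holds at every $t_0\in[0,1]$. The Taylor series of $g$ at these points agree on overlaps, and they define a holomorphic function with
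\[
|g|\le(R+3)\rho^{-j}\quad\text{on}\quad\Omega=\{t\in\mathbb C:\mathrm{dist}(t,[0,1])<\rho/2\}.
\]

\emph{Continuation to $t=1$.} Let $r_K=1+K^{-1/4}/2$. If $|\zeta|\le r_K$, then $|\omega\zeta|\le1-K^{-1/4}/2$. Thus $1-\omega\zeta$ has positive real part and modulus in $[K^{-1/4}/2,2]$. With $\delta_K=4/\log K$, it follows that
\[
-\delta_K\log2\le\mathrm{Re}\,\phi(\zeta)\le1+\delta_K\log2,\qquad|\mathrm{Im}\,\phi(\zeta)|\le\pi\delta_K/2 .
\]
For large $m$, therefore, $\phi$ maps this disc into $\Omega$. Also $\phi(0)=0$ and $\phi(1)=1$.

We have $g(0)=0$, and the coefficient of $t^k$ in $g$ at zero is $u^TD^j\theta_k(\mu)B/j!$. By the definition of $w_k$, the Taylor polynomial of degree $K$ of $g\circ\phi$, evaluated at one, is therefore $u^T\Psi_jB$. Cauchy's estimate gives
\[
|u^T\Psi_jB-g(1)|\le(R+3)\rho^{-j}\sum_{l>K}r_K^{-l}\le2(R+3)\rho^{-j}K^{1/4}\exp(-K^{3/4}/3).
\]
Since $K^{3/4}\ge(\log m)^{3/2}$, this is at most $\rho^{-j}/m$ for $m\ge m_0$. Taking the supremum over $u$ and $B$ yields $\|\Psi_j-H_j(1)\|\le\rho^{-j}/m$. All three claims follow.
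\end{proof}

Lemma~\ref{lem:ustat} turns the derivative bounds into variance bounds.

\begin{lemma}\label{lem:ustat}
In the setting of Lemma~\ref{lem:path}, let $x_1,\ldots,x_m$ be independent and identically distributed, with mean $\mu$ and covariance matrix $V\preceq L^2I$. After increasing $m_0$, we have for all $m\ge m_0$ and unit vectors $\alpha$,
\[
E\big[\alpha^T\{\hb-b-\Theta_b^Q(\bar x-\mu)\}\big]^2\le C/m^2,\qquad
E\{\alpha^T(\hTheta-\Theta_b^Q)\alpha\}^2\le C/m .
\]
\end{lemma}

\begin{proof}
Let $U_0=1$, and let $U_j$ be the average of $(x_{i_1}-\mu)\otimes\cdots\otimes(x_{i_j}-\mu)$ over distinct indices. For a scalar polynomial $F$ of degree at most $K$, substituting $x_i=\mu+(x_i-\mu)$ gives the Hoeffding decomposition
\[
\cU F=\sum_{j=0}^K\langle F_j,U_j\rangle,\qquad F_j=D^jF(\mu)/j! .
\]
Products over different index sets are orthogonal. So the summands are orthogonal, and for $j\ge1$,
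\[
E\langle F_j,U_j\rangle^2=\binom mj^{-1}\langle F_j,V^{\otimes j}F_j\rangle\le(L^2j/m)^j\|F_j\|_2^2 .
\]
Let $C_1=L^2/\rho^2$, and take $m_0$ so large that $C_1K/m\le1/2$.

For $F=\alpha^T\Psi$, we have $\|F_j\|_2\le\|\Psi_j\|\le C\rho^{-j}$. The terms with $j\ge2$ contribute at most
\[
C\sum_{j=2}^K(C_1j/m)^j\le C(C_1/m)^2\sum_{j\ge2}j^22^{2-j}\le C/m^2 .
\]
By Lemma~\ref{lem:path}, the terms $j=0,1$ differ from $\alpha^T\{b+\Theta_b^Q(\bar x-\mu)\}$ by $O(1/m)$ in root mean square. This proves the first bound.

For $F=\alpha^T(D\Psi)\alpha$, the tensor $F_j$ is $(j+1)\alpha^T\Psi_{j+1}(\alpha\otimes\cdot)$, with norm at most $C(j+1)\rho^{-j}$. The same summation, now from $j=1$, bounds the variance by $C/m$. The mean is $\alpha^T\Psi_1\alpha=\alpha^T\Theta_b^Q\alpha+O(1/m)$.
\end{proof}

\subsection*{A.2\quad Proof of Theorem~\ref{thm:main}}

Let $m\ge m_0$ and $\mu=G(\beta)$. Condition on the controls, and suppose that $\Delta<\lambda$. The function $A^Q(\theta)-\theta^T\mu$ is $\lambda$-strongly convex on the unit ball centered at $\beta$, and its gradient at $\beta$ has norm at most $\Delta$. Its outward radial derivative on the boundary is thus at least $\lambda-\Delta>0$. Hence it has an interior minimizer $b$, and
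\[
G^Q(b)=\mu,\qquad\|b-\beta\|_2\le\Delta/\lambda<1 .
\]
Assumption 3 with $k=2$ gives $\|\Sigma_b^Q-\Sigma_\beta\|\le2L^3\|b-\beta\|_2+\Delta$. Consequently $\|\Theta_b^Q-\Theta_\beta\|\le C\Delta$.

The cases are independent of $Q$, with mean $\mu$ and covariance at most $L^2I$. Lemma~\ref{lem:ustat} now shows that, on $\{\Delta<\lambda\}$,
\begin{align}
E\Big(\big[\alpha^T\{\hb-\beta-\Theta_\beta(\bar x-\mu)\}\big]^2\,\Big|\,Q\Big)&\le C(m^{-2}+\Delta^2),\label{eq:rem}\\
E\big[\{\alpha^T(\hTheta-\Theta_\beta)\alpha\}^2\,\big|\,Q\big]&\le C(m^{-1}+\Delta^2).\label{eq:var}
\end{align}
By Lemma~\ref{lem:fit}, $E\Delta^2\le Cp/n$ and $\pr(\Delta\ge\lambda)\le Cp/n$.

The linear term $\alpha^T\Theta_\beta(\bar x-\mu)$ has variance $\alpha^T\Theta_\beta\alpha/m\le1/(\lambda m)$. Truncation cannot increase the error, and it bounds the error by $2R$ when $\Delta\ge\lambda$ or $m<m_0$. This proves (i).

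If $mp/n\to0$, then $m^{1/2}\Delta=o_P(1)$, and \eqref{eq:rem} and \eqref{eq:var} give the two expansions in (ii). The variables $\alpha^T\Theta_\beta(x_i-\mu)$ have bounded fourth moments and variance at least $L^{-2}$. Lyapunov's central limit theorem and Slutsky's theorem complete (ii). For (iii), note that $\Delta=0$. \qed

\subsection*{A.3\quad A lemma for the lower bounds}

Fix an integer $J\ge3$ with $J>1/\gamma$. In Sections A.3--A.5, constants depend only on $R$ and $J$ unless stated otherwise. Put $d=p-1$ and $r=R/4$, and let $Z$ denote a standard normal variable.

\emph{Moment matching.} For each $\varrho\in[r/2,2r]$ we construct a smooth function $g_\varrho$ such that
\begin{equation}\label{eq:match}
E\{g_\varrho(Z)F(Z)\}=0,\qquad E[\{1-g_\varrho(\varrho+Z)\}F(Z)]=0
\end{equation}
for all polynomials $F$ of degree less than $J$. These conditions prescribe the integrals of $g_\varrho$ against the $2J$ functions $t^k$ and $t^ke^{\varrho t}$, $0\le k<J$, under the standard normal distribution. Let $\chi\ge0$ be a nonzero smooth function with compact support, and seek $g_\varrho$ as $\chi$ times a linear combination of the same functions. They are linearly independent on every interval, so their $\chi$-weighted Gram matrix is invertible. The solution is continuous in $\varrho$. Hence $g_\varrho$ and its first two derivatives are bounded by $C$.

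\emph{Two models.} Write a covariate vector as $(w,\xi)\in\mR\times\mR^d$. Under $P^\circ$, let $w$ be standard normal conditioned on $[-1,1]$, and let $\xi\sim N(0,I_d)$ be independent of $w$. Let $\cG=\{\nu\in\mR^d:r/2\le\|\nu\|_2\le2r\}$. For $\nu\in\cG$, put $\varrho=\|\nu\|_2$, $v=\nu/\varrho$ and
\[
\psi_0^\nu=(e^{-\eps w}-1)g_\varrho(v^T\xi),\qquad
\psi_1^\nu=(e^{\eps w}-1)\{1-g_\varrho(v^T\xi)\}.
\]
There is $\eps_0\in(0,R/2]$ such that, for $0<\eps\le\eps_0$ and $|w|\le1$, we have $|\psi_0^\nu|,|\psi_1^\nu|\le1/2$ and $\|\nabla^2\log(1+\psi_0^\nu)\|\le1/2$. Consider the two models
\[
\begin{array}{llll}
\text{null:}&P=P^\circ,&\beta=(0,\nu),&P_\beta=P^\circ_{(0,\nu)};\\[2pt]
\text{alternative:}&dP=(1+\psi_0^\nu)\,dP^\circ,&\beta=(\eps,\nu),&dP_\beta=(1+\psi_1^\nu)\,dP^\circ_{(0,\nu)}.
\end{array}
\]
Both perturbed densities integrate to one by \eqref{eq:match}. The last formula follows from the identity $e^{\eps w}(1+\psi_0^\nu)=1+\psi_1^\nu$.

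In both models, $P$ has a density $e^{-V}$ on a slab, with $\nabla^2V\succeq I/2$, and its mean has norm at most $1/2$. Proposition~\ref{prop:examples}(a) applies with $c_P^2=2$ and gives $L_0(R)$. Moreover, $dP_\theta/dP^\circ_\theta\ge1/3$, so $\Sigma_\theta$ is at least one third of the covariance matrix of the product distribution $P_\theta^\circ$. This gives $\lambda_0(R)$. Thus, under \eqref{eq:rich}, both models belong to $\cM$ and have log-concave $P$.

For $\nu\notin\cG$, set $\psi_0^\nu=\psi_1^\nu=0$ and let the alternative equal the null. Draw $\nu\sim N(0,r^2I_d/d)$, so that $\pr(\nu\notin\cG)\le2e^{-cd}$. Let $\mM_0$ and $\mM_1$ be the resulting mixture distributions of all the data under the null and the alternative.

\begin{lemma}\label{lem:tv}
There is $c_1>0$ with the following property. If $p\to\infty$, $m\le p^{1-\gamma}$, $\eps\le\eps_0$ and $n\eps^2\le c_1p$, where $n=0$ is allowed, then the total variation distance between $\mM_0$ and $\mM_1$ tends to zero.
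\end{lemma}

\begin{proof}
Let $\ell_\nu=\prod_{i\le n}\{1+\psi_0^\nu(z_i)\}\prod_{i\le m}\{1+\psi_1^\nu(x_i)\}$. The ratio $d\mM_1/d\mM_0$ is the posterior mean of $\ell_\nu$ in the null model. Hence
\[
1+\chi^2(\mM_1,\mM_0)=E(\ell_\nu\ell_{\nu'}),
\]
where the data follow $\mM_0$ and $\nu,\nu'$ are conditionally independent draws from the null posterior.

\emph{The two posterior draws.} Let $\bar\xi$ be the average of $\xi$ over the cases, and let $\kappa=mr^2/(d+mr^2)\le Cp^{-\gamma}$. The posterior is $N\{\kappa\bar\xi,(1-\kappa)r^2I_d/d\}$. Thus $\nu$ and $\nu'$ are jointly Gaussian, each with the prior distribution, and their cross-covariance is $\kappa r^2I_d/d$. Gaussian conditioning gives
\[
\bar\xi\mid\nu,\nu'\ \sim\ N\left\{\bar\nu,\frac{I_d}{m(1+\kappa)}\right\},\qquad\bar\nu=\frac{\nu+\nu'}{1+\kappa}.
\]
The residuals $\xi_i-\bar\xi$, the coordinates $w_i$ and the controls are independent of $(\bar\xi,\nu,\nu')$. Use primes for quantities defined from $\nu'$, and let $q=v^Tv'$. We can write $v^T\nu'=\kappa\varrho+r\{(1-\kappa^2)/d\}^{1/2}Z$, so that
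\begin{equation}\label{eq:overlap}
|q|\le4\kappa+2|Z|d^{-1/2}\qquad\text{when }\nu,\nu'\in\cG.
\end{equation}

\emph{Factorization.} The nonnegative product $\ell_\nu\ell_{\nu'}$ depends on the vectors $\xi_i$ only through their projections on the plane spanned by $\nu$ and $\nu'$. In that plane, the conditional density of $\bar\xi$ is at most $1+\kappa$ times the density of $N(\bar\nu,I/m)$. Under the latter distribution, the projected cases are independent. Therefore
\[
E(\ell_\nu\ell_{\nu'}\mid\nu,\nu')\le(1+\kappa)(1+I_0)^n(1+I_1)^m,
\]
where
\[
I_0=\int\psi_0^\nu\psi_0^{\nu'}\,dP^\circ,\qquad
I_1=\int(\psi_1^\nu+\psi_1^{\nu'}+\psi_1^\nu\psi_1^{\nu'})\,dP^\circ_{(0,\bar\nu)} .
\]
If $\nu$ or $\nu'$ is outside $\cG$, then $I_0=0$ and $|I_1|\le1/2$. That event contributes at most $C(3/2)^me^{-cd}=o(1)$. Assume from now on that $\nu,\nu'\in\cG$, and put $s=|q|+\kappa\le2$.

\emph{Bounds on $I_0$ and $I_1$.} For standard normal $Z,Z'$ with correlation $q$, Mehler's formula gives $E\{f(Z)f'(Z')\}=\sum_jq^ja_ja_j'$, where $a_j$ and $a_j'$ are the coefficients of the two functions $f$ and $f'$ in the orthonormal Hermite basis. The first $J$ coefficients of $g_\varrho$ vanish by \eqref{eq:match}, so
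\begin{equation}\label{eq:corr}
|I_0|\le C\eps^2|q|^J .
\end{equation}

Under $P^\circ_{(0,\bar\nu)}$, the variable $v^T\xi$ has mean $\varrho+\delta$, where $\delta=(q\varrho'-\kappa\varrho)/(1+\kappa)$ and $|\delta|\le2rs$. Let $W(\delta)=E\{1-g_\varrho(\varrho+\delta+Z)\}$. The $j$th Hermite coefficient of $1-g_\varrho(\varrho+\delta+\cdot)$ is $W^{(j)}(\delta)/(j!)^{1/2}$. In particular $|W^{(J)}|\le C$, and \eqref{eq:match} gives $W^{(j)}(0)=0$ for $j<J$. By Taylor's theorem, the $j$th coefficient is at most $Cs^{J-j}$ in absolute value for $j<J$. The same holds for $\nu'$. The case $j=0$ bounds the two linear terms of $I_1$, and Mehler's formula bounds the product term. Hence
\[
|I_1|\le Cs^J+C\sum_{j<J}|q|^js^{2(J-j)}+C|q|^J\le Cs^J .
\]

\emph{Conclusion.} By \eqref{eq:overlap} and $J\ge3$,
\[
n|I_0|+m|I_1|\le C_2(n\eps^2+m)\{\kappa^J+\min(1,|Z|d^{-1/2})^3\}.
\]
For small $c_1$ and large $p$, we have $C_2(n\eps^2+m)\le d/4$. Then
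\[
E(\ell_\nu\ell_{\nu'})\le(1+\kappa)\,e^{d\kappa^J/4}\,E\exp\left\{\tfrac14Z^2\min(1,|Z|d^{-1/2})\right\}+o(1).
\]
Here $d\kappa^J\to0$ because $J\gamma>1$. The expectation tends to one by dominated convergence, since $Ee^{Z^2/4}<\infty$. So $\chi^2(\mM_1,\mM_0)\to0$.
\end{proof}

\subsection*{A.4\quad Proof of Theorem~\ref{thm:lower}}

Take $\eps=\min\{\eps_0,(c_1p/n)^{1/2}\}$. By Lemma~\ref{lem:tv}, every estimator satisfies
\begin{equation}\label{eq:test}
\mM_0(T\ge\eps/2)+\mM_1(T<\eps/2)\ge1-o(1).
\end{equation}
Apart from prior mass $o(1)$, both mixtures are supported on $\cM$, with $\beta_1=0$ and $\beta_1=\eps$ respectively. Thus the maximum risk is at least $\{1/8-o(1)\}\eps^2$.

Next take $P=N(0,I_p)$, which belongs to $\cP$ under \eqref{eq:rich}, and compare $\beta=0$ with $\beta=(m^{-1/2},0,\ldots,0)^T$. The Kullback--Leibler divergence between the two distributions of the data is $1/2$, so the two-point method gives risk at least $c/m$. Together these prove the lower bound in (i). The upper bound follows from Theorem~\ref{thm:main}(i) and $|T_\alpha-\alpha^T\beta|\le2R$.

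Sufficiency in (ii) is Theorem~\ref{thm:main}(ii). For necessity, suppose that $mp/n$ is bounded away from zero along a subsequence. Then so is $m^{1/2}\eps$. Uniform asymptotic normality with bounded $\sigma$ would make the limit superior of each term in \eqref{eq:test} strictly less than $1/2$ along this subsequence, which is a contradiction. All distributions used in the lower bounds are log-concave. \qed

\subsection*{A.5\quad Proof of Theorem~\ref{thm:sq}}

Use the construction of Section A.3 with $\eps=\eps_0$, and with $J$ also larger than $8a/\gamma$. Put $\eta=p^{-a}$ and $q_0=p^{-\gamma/4}$. Let the oracle answer $E_{P^\circ}f$ whenever that answer is valid, and $E_Pf$ otherwise.

Fix the internal randomness of the algorithm; the bounds below are uniform in it. Let $f_1,\ldots,f_N$ and $T^\circ$ be the queries and the output when every answer is $E_{P^\circ}f$. They depend only on the cases. Under the null, $T=T^\circ$. Under the alternative, $T=T^\circ$ outside the event
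\[
\mathcal E=\Big\{\max_{l\le N}|E_{P^\circ}(f_l\psi_0^\nu)|>\eta\Big\}.
\]

Let $\Pi$ be the null posterior of $\nu$ given the cases. For fixed $l$ and a fixed sign, let $S=\{\nu:\pm E_{P^\circ}(f_l\psi_0^\nu)>\eta\}\subset\cG$. The Cauchy--Schwarz inequality, \eqref{eq:corr} and $|I_0|\le1$ give
\[
\eta^2\Pi(S)^2\le E_{P^\circ}\left(\int_S\psi_0^\nu\,d\Pi\right)^2\le Cq_0^J\,\Pi(S)^2+\Pi^{\otimes2}(\nu,\nu'\in\cG,\ |q|>q_0).
\]
For large $p$, $Cq_0^J\le\eta^2/2$. By \eqref{eq:overlap} and $\kappa=o(q_0)$, the last term has null expectation at most $2\exp(-cp^{1-\gamma/2})$. Jensen's inequality and a union bound show that $\mathcal E$ has null probability at most $CNp^a\exp(-cp^{1-\gamma/2}/2)$.

The joint distribution of $\nu$ and the cases under the alternative has density at most $(3/2)^m$ with respect to that under the null. Since $m$ and $\log N$ are at most $p^{1-\gamma}$, the event $\mathcal E$ has probability $o(1)$ under the alternative too. Lemma~\ref{lem:tv} with $n=0$ gives \eqref{eq:test} for $T^\circ$, and hence for $T$. The theorem follows with $c=\eps_0/2$. \qed

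\section*{Web Appendix B\quad Discussion on the cumulant assumption}

\subsection*{B.1\quad Proof of Proposition~\ref{prop:examples}}

It is enough to treat $k\ge1$, since $\|G(\theta)\|_2\le1+(2R+1)\sup_{\mB}\|G_1\|$. Fix $\theta\in\mB$ and a unit vector $u$. All expectations are under $P_\theta$.

(a) We use Appell polynomials, which also appear in the work on the Kannan--Lov\'asz--Simonovits conjecture cited in Section~\ref{sec:theory}. Define symmetric tensors $a_k(x)$ by
\[
\exp\{h^Tx-A(\theta+h)+A(\theta)\}=\sum_{k\ge0}\langle a_k(x),h^{\otimes k}\rangle .
\]
Then $a_0=1$, and $Ea_k=0$ for $k\ge1$. For a symmetric tensor $B$ of order $k$, let $B_i$ be its slice with first index $i$. Differentiating in the $i$th coordinate of $x$ gives $\partial_i\langle B,a_k\rangle=\langle B_i,a_{k-1}\rangle$. By the Poincar\'e inequality and induction,
\[
E\langle B,a_k\rangle^2\le c_P^2\sum_iE\langle B_i,a_{k-1}\rangle^2\le c_P^{2k}\|B\|_2^2 .
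\]
For $k\ge1$, $u^TG_k(\theta)B=\mathrm{cov}(u^Tx,\langle B,a_k\rangle)$, and $\var(u^Tx)\le c_P^2$. Thus $\|G_k(\theta)\|\le c_P^{k+1}$.

(b) We bound cumulants by showing that the moment generating function has no zeros in a polydisc. For second derivatives, this idea is used by Chen, Liu and Vigoda (2021).

Under $P_\theta$ the chain is still Markov, with transitions proportional to $\pi_j(a,b)v_j(b)$ for positive functions $v_j$. These satisfy the stated ratio condition with $\delta'=\delta^2$. Hence
\[
\pr(s_{j-1}=a,\ s_j=b)\ge\delta'\,\pr(s_{j-1}=a)\,\pr(s_j=b).
\]
Every transition kernel of the chain, and of its time reversal, can therefore be written as $\delta'\pi^*+(1-\delta')\pi'$, where $\pi^*$ is a fixed distribution and $\pi'$ is a Markov kernel.

Call a complex function on a state space \emph{flat} if it equals $c(1+\eta)$, with $c\ne0$ constant and $\sup|\eta|\le1/4$. Let $h\in\mathbb C^p$ satisfy $\max_j|h_j|\le r_0$. Multiplying a flat function by $e^{h_jg_j}$ gives $c(1+\tilde\eta)$, with
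\[
\sup|\tilde\eta|\le\bar\eta=\tfrac14+\tfrac54(e^{r_0M}-1).
\]
Applying a transition kernel then gives $c(1+\delta'\pi^*\tilde\eta)(1+\eta')$, with
\[
\sup|\eta'|\le\frac{(1-\delta')\bar\eta}{1-\delta'\bar\eta}.
\]
This bound is less than $1/4$ at $r_0=0$. Choose $r_0=r_0(\delta,M)>0$ so that it is at most $1/4$ and $(25/16)e^{r_0M}\le7/4$.

By induction from either end of the chain, the conditional expectations given $s_j$ of $\exp\{\sum_{l>j}h_lg_l(s_l)\}$ and of $\exp\{\sum_{l<j}h_lg_l(s_l)\}$ are flat. The Markov property gives
\[
E(e^{h^Tx}\mid s_j)=c\{1+\eta^*(s_j)\},\qquad c\ne0,\quad\sup|\eta^*|\le3/4 .
\]
Thus $Ee^{h^Tx}\ne0$ on the polydisc. Each coordinate of $G(\theta+h)=E(xe^{h^Tx})/Ee^{h^Tx}$ is holomorphic there and bounded by $7M$.

Now let $\max_j|h_j|\le r_0/2$. Cauchy's estimate, in directions whose coordinates have modulus one, bounds each absolute row sum of the Jacobian of $G$ at $\theta+h$ by $14M/r_0$. The Jacobian is symmetric, so its column sums, and hence its operator norm, have the same bound.

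Write $f(h)=u^TG(\theta+h)=\sum_\iota f_\iota h^\iota$, summing over multi-indices. Averaging $\sum_j|h_j\partial_jf|^2$ over the torus $|h_1|=\cdots=|h_p|=r_0/2$ yields
\[
\sum_\iota\Big(\sum_j\iota_j^2\Big)|f_\iota|^2(r_0/2)^{2|\iota|}\le49M^2 .
\]
For $k\ge1$, it follows that
\[
\|u^TG_k(\theta)\|_2^2=\sum_{|\iota|=k}|f_\iota|^2\,\frac{\iota!}{k!}\le49M^2(2/r_0)^{2k},
\]
as required. \qed

\subsection*{B.2\quad Proof of Theorem~\ref{thm:need}}

Write the covariates as $(w,\xi)\in\mR\times\mR^d$, with $d=p-1$ and $w$ uniform on $\{-1,1\}$. Given $w=1$, the coordinates of $\xi$ are independent uniform signs. Given $w=-1$, they are independent averages of two independent uniform signs. These are centered genotypes in an inbred and a randomly mating subpopulation. The inequality $\cosh t\le e^{t^2/2}$ gives $A(\theta)\le\|\theta\|_2^2/2$.

Under $P_\theta$ with $\theta\in\mB$, the probability $\pi$ of $w=1$ is bounded away from zero and one. Given $w$, the coordinates of $\xi$ are independent with variances in $[c,1]$, and their mean vector has norm at most $\|\theta\|_2$. Let $\delta$ be the difference between the two mean vectors. Then
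\[
\var(u_1w+u^T\xi)=E\,\var(u^T\xi\mid w)+\pi(1-\pi)(2u_1+u^T\delta)^2\asymp u_1^2+\|u\|_2^2,
\]
which gives the eigenvalue bounds.

We compare $\beta=0$ with $\beta=(b,t\sigma)$, where $\sigma$ is uniform on $\{-1,1\}^d$ and
\[
dt^2=c_2\min(1,d^{1/2}/m),\qquad b=-\frac d2\log\{1+\tanh^2(t/2)\}.
\]
For small $c_2=c_2(R)$, we have $\|\beta\|_2\le R$ and $|b|\asymp dt^2$. Since $e^b\cosh^d(t)=e^{-b}\cosh^{2d}(t/2)$, the variable $w$ remains uniform among the cases.

For sign vectors $\sigma$ and $\sigma'$, consider the product of the two likelihood ratios of one case with respect to $P$. Its conditional expectation under $P$ is
\[
\prod_j\{1+\sigma_j\sigma_j'\tanh^2(t)\}\ \text{ given } w=1,\qquad
\prod_j\{1+\sigma_j\sigma_j'\tanh^2(t/2)\}^2\ \text{ given } w=-1 .
\]
Each is at most $\exp(a_w\sigma^T\sigma')$, for a constant $0\le a_w\le t^2$. By convexity of the $m$th power, the chi-square divergence of the mixture from the null, for $m$ cases, satisfies
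\[
1+\chi^2\le\max_wE\exp(ma_w\sigma^T\sigma')\le\exp(m^2t^4d/2)\le\exp(c_2^2/2).
\]
For small $c_2$, the total variation distance is at most $1/3$. The controls have the same distribution under both hypotheses. Every estimator therefore errs by at least $|b|/2$ with probability at least $1/3$ under one of these parameter values. \qed

\end{document}
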